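\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Square Root Barrier for Monotone Norm Regression\\ via Iteratively Reweighted Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) approximates the minimum $\ell_1$ or $\ell_\infty$ norm solution of a linear system in $m$ variables with about $m^{1/3}$ weighted least squares solves. It works by writing the squared norm as a minimum or a maximum of weighted sums of squares. The square of every monotone norm is a maximum of minima of such sums, so we ask whether the cube root is available for all monotone norms.

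We show that it is not. For an explicit monotone norm, every deterministic algorithm needs $m^{1/2-o(1)}/\kappa$ solves to approximate the optimum within a factor $\kappa$. This holds even with non-diagonal weights, arbitrary centers, exact arithmetic and unlimited computation between solves. For $\kappa\ge2$ the bound is tight up to the factor $m^{o(1)}$, and is attained without ever changing the weights.

The obstruction comes from combining a maximum with a minimum. Norms defined by only one of the two, over any convex set of weights, can be minimized to accuracy $\eps$ with $O(m^{1/3}/\eps^{2/3})$ solves.
\end{abstract}

\section{Introduction}

Many fast algorithms for the regression problem
\[
\OPT=\min_{x\in\R^m:\,Ax=b}\|x\|
\]
are reductions to a sequence of weighted least squares problems. The idea goes back at least to Lawson~\cite{Law}, and the usual measure of its efficiency is the number of least squares solves. Since the work of Christiano et al.~\cite{CKMST} on maximum flow, this number has been reduced from $\sqrt m$ to roughly $m^{1/3}$ for a growing list of norms.

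A particularly direct account of the cube root was given by Ene and Vladu~\cite{EV}. They start from the identities
\begin{equation}\label{eq:identities}
\|x\|_\infty^2=\max_{r\in\Delta_m}\ip{r}{x^2},
\qquad
\|x\|_1^2=\min_{c\in\Delta_m}\ip{1/c}{x^2},
\end{equation}
where $\Delta_m$ is the simplex. By optimizing over the weights, they obtain a constant accuracy solution in $O(m^{1/3})$ solves for both norms.

These identities extend well beyond $\ell_\infty$ and $\ell_1$. We may replace the simplex by any compact convex set $\mathcal R\subseteq\R^m_{\ge0}$ containing a strictly positive vector. We say that the resulting norms are of \emph{max type} and of \emph{min type}, respectively; in Banach lattice theory they are called $2$-convex and $2$-concave. We may also compose the two identities. A norm is \emph{monotone} if $|x|\le|x'|$ coordinatewise implies $\|x\|\le\|x'\|$. Every such norm is a maximum of weighted $\ell_1$ norms, and hence
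\[
\|x\|^2=\max_{\|y\|_*\le1}\ \min_{c\in\Delta_m}\ \ip{y^2/c}{x^2}.
\]
Regression in any monotone norm is therefore a search for good weights. The exponent $1/3$ holds at both ends of this class, and it is natural to ask whether it holds throughout.

We answer this question for deterministic algorithms. The cube root survives for a maximum alone and for a minimum alone. For their composition the worst-case exponent is exactly $1/2$, and adapting the weights saves at most a factor $m^{o(1)}$ over keeping them fixed.

\subsection{Main Theorem}

The algorithm knows the norm, and accesses the nonempty affine space $S=\{x:Ax=b\}$ only through \emph{solves}. In a solve it submits a symmetric positive definite matrix $R$ and a center $z\in\R^m$, and receives
\begin{equation}\label{eq:solve}
\operatorname*{arg\,min}_{x\in S}\ (x-z)^\top R\,(x-z)
=z+R^{-1}A^\top(AR^{-1}A^\top)^+(b-Az).
\end{equation}
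Answers are exact, and all other computation is free. The iterations of~\cite{EV} use diagonal $R$ and $z=0$. General solves also cover projected gradient steps, iterative refinement, and Newton steps for any known strongly convex function restricted to $S$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for every $m\ge2$, an explicit monotone norm on $\R^m$ has the following property. For all $\eps,M>0$, every deterministic algorithm that distinguishes $\OPT\le M$ from $\OPT\ge(1+\eps)M$ makes at least
\[
\frac{\sqrt m}{1+\eps}\cdot\exp\left(-C\log^{2/3}m\right)
\]
solves on some instance. Moreover, for every fixed $\eta>0$, a lower bound of $\Omega(m^{1/2-\eta}/(1+\eps))$ holds for monotone norms that can be evaluated in polynomial time.
\end{theorem}

Here $\eps$ may be large, so the theorem applies to every approximation factor. The following companion result shows that it is nearly tight for all $\eps=\Omega(1)$, and that the hard norm has to use both identities in~\eqref{eq:identities}.

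\begin{theorem}\label{thm:upper}
There is a deterministic algorithm that, given $\eps,M>0$, returns $x\in S$ with $\|x\|<(1+\eps)M$ or certifies that $\OPT>M$. All of its solves use the same matrix $R$, and their number is
\begin{enumerate}
\item $O(1+\sqrt m/\eps)$ for every norm;
\item $O(1+m^{1/3}/\eps^{2/3})$, with diagonal $R$, for every norm of max type or min type.
\end{enumerate}
\end{theorem}

Both theorems concern the number of solves. The first does not restrict algorithms that read the entries of $A$, and the second makes no claim about the computation between solves. Our hard instances depend on the algorithm's queries, and we leave the randomized complexity open.

\subsection{Relation to Previous IRLS Methods and Oracle Lower Bounds}

Bounds of at most $m^{1/3}$ solves, up to logarithmic and accuracy-dependent factors, are known for $\ell_\infty$ and $\ell_1$~\cite{CKMST,CMMP,EV,Ball}, for $\ell_p$~\cite{AKPS}, and for sums and maxima of Euclidean norms of blocks~\cite{CMMP,MP}. In several of these cases Lewis weights allow $m$ to be replaced by the rank~\cite{JLS,MP}. For an arbitrary norm, the bound $O(\sqrt m/\eps)$ is what John's theorem and smoothing~\cite{Nes} provide. We do not claim part 1 of Theorem~\ref{thm:upper} as new; it follows from the same proof as part 2.

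The closest lower bounds that we know concern other oracles. Acceleration with ball and proximal oracles is known to be optimal~\cite{Ball,ABJS}. As Adil et al.~\cite{ABJS} point out, this does not imply that the resulting regression algorithms are optimal. Kornowski and Shamir~\cite{KS} proved that deterministic algorithms need $\widetilde\Omega(\eps^{-2/3})$ matrix-vector products for simplex-based matrix games, and Karmarkar, O'Carroll and Sidford~\cite{KOS} matched this bound. Our setting differs in that each query inverts a matrix depending on the entire instance, in a metric chosen by the algorithm. We are not aware of an earlier bound that rules out the cube root for a monotone norm.

Several of our tools are borrowed. The adversary is a resisting oracle in the sense of Nemirovski and Yudin~\cite{NY}. The use of many nested levels to amplify the conflict between $\ell_1$ and $\ell_\infty$ is inspired by the Banach lattices of Bourgain~\cite{Bou} and Qiu~\cite{Qiu}. We combine it with Reed--Solomon fingerprints in order to keep the dimension small. Lemma~\ref{lem:split} uses the exchange argument behind rank-revealing QR factorizations~\cite{GE}, and Lemma~\ref{lem:abort} uses the determinant potential for online ridge leverage scores~\cite{CMP}. The upper bound is a center of gravity method in Minty's coordinates~\cite{Min}. Its measure is suggested by Talagrand's work on the exponential distribution~\cite{Tal}, and its scaling is that of Lozanovskii~\cite{Loz}.

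\section{Preliminaries}

\subsection{Basic Notation}

\paragraph{Vectors.} Scalar operations on vectors act coordinatewise. The standard basis vectors are $e_i$. For a set $I$ of coordinates, $x_I$ agrees with $x$ on $I$ and vanishes elsewhere.

\paragraph{Inner products.} The symbols $\ip\cdot\cdot$ and $\perp$ refer to the standard inner product. We write $\ip uv_R=u^\top Rv$, and use $\|\cdot\|_R$ and $\perp_R$ accordingly. Two families $(\phi_s)$ and $(\psi_s)$ are \emph{biorthogonal} if $\ip{\phi_s}{\psi_{s'}}$ equals $1$ for $s=s'$ and $0$ otherwise.

\paragraph{Subspaces.} To add vectors to a subspace means to replace it by their joint span.

\paragraph{Norms.} The norm being minimized is $\|\cdot\|$ and its dual is $\|\cdot\|_*$. Their unit balls are $K$ and $K^\circ$. The unit ball of $\ell_p$ is $\mathbb B_p$.

\subsection{Proof Technique}

We first describe the lower bound informally, in electrical terms. Consider a ladder network: a current enters a line of series resistors, and after each one a shunt leads to the ground. If the far end of the line is grounded, there is a flow that uses only the series resistors. If it is left open, the shunts form a cut, which serves as a dual certificate. Whenever the algorithm announces resistances, the adversary extends the ladder. It uses coordinates of high resistance in series, and coordinates of low resistance as shunts. The electrical flow then leaks out before it reaches the far end, and the algorithm cannot tell the two cases apart.

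The two cases must also have very different optimal values, in a norm that is fixed in advance. This requires the series coordinates of \emph{every} run to be almost disjoint from the shunt coordinates of \emph{every other} run. We construct such a family for ladders of length $T$ using only $T^{2+o(1)}$ coordinates.

Two difficulties remain. First, the algorithm can use its centers to probe coordinates that the ladder has not reached, so new vectors must be orthogonal to everything already revealed. We achieve this by correcting them on earlier parts of the ladder, where the norm can absorb the correction. Second, in exact arithmetic even a tiny current at the far end would reveal the answer. We show that a few rungs suffice to cancel it exactly.

\subsection{Consistent Instances and Certificates}

The adversary fixes a point $x_0$ and a number $g>0$. It maintains two growing subspaces $X,Y$ and two vectors $\xi,\zeta$. We call this state \emph{valid} if
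\begin{equation}\label{eq:valid}
X\perp Y,\qquad \xi\perp Y,\qquad \zeta\perp X,\qquad \ip\xi\zeta=g.
\end{equation}
A valid state describes two instances,
\[
S_0=x_0+X\quad\subseteq\quad S_1=x_0+Y^\perp .
\]

\begin{lemma}\label{lem:consistent}
In a valid state the following hold.
\begin{enumerate}
\item If $z-x_0\in X+R^{-1}Y$, then the solve $(R,z)$ has the same answer on $S_0$ and $S_1$. This answer does not change if $X$ and $Y$ are enlarged while remaining orthogonal.
\item Every $x\in x_0-\xi+X$ satisfies $\OPT(S_1)\le\|x\|$.
\item Every $y\in\zeta+Y$ satisfies $\OPT(S_0)\cdot\|y\|_*\ge\ip y{x_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z-x_0=u+R^{-1}y$ with $u\in X$ and $y\in Y$. The point $x=x_0+u$ lies in both instances, and $R(z-x)=y$ is orthogonal to the direction spaces of both. So $x$ is the minimizer in~\eqref{eq:solve}, and it remains so after any enlargement. The second claim holds because $X-\xi\subseteq Y^\perp$. For the third, $y\perp X$, so $\ip y{\cdot}$ equals $\ip y{x_0}$ on all of $S_0$.
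\end{proof}

\section{The Constructions}

We describe the norm, the adversary and the minimization algorithm. They are analyzed in Section~\ref{sec:analysis}.

\subsection{The Norm}\label{sec:norm}

Fix integers $a\ge h\ge2$ and set
\[
B=2^h,\qquad L=ah,\qquad q=2^L=B^a,\qquad T=q^h=B^L,\qquad m=1+qT^2 .
\]
Since $h^2\le L$, we have $\log m=O(\log^{3/2}q)$. We assume that $q$ exceeds a sufficiently large absolute constant.

Take the complete ordered $B$-ary tree of depth $L$, and number its leaves $1,\dots,T$ from left to right. The \emph{path} of a node consists of the node and its ancestors, excluding the root. For $1\le j<h$, a node at depth $ja$ has $q$ descendants at depth $(j+1)a$. We identify these with the elements of the field $\mathbb F_q$.

We use $q$ copies of the tree, called \emph{lanes}. A \emph{coloring} $\omega$ assigns a sign to every non-root node of every lane. Within a lane $\nu$, it determines the following objects.
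\begin{itemize}
\item The \emph{pattern} $\pi_{\nu,t}\in\{\pm1\}^L$ of a leaf $t$ lists the signs on its path, ending with the sign of $t$.
\item The \emph{history} of a node $\mathsf v$ lists, in a fixed order, the signs of all left siblings of the nodes on its path. It has at most $(B-1)L$ entries. Encoding the signs as $0$ and $1$, we use it as the coefficient list of a polynomial $f_{\mathsf v}$ over $\mathbb F_q$.
\item The \emph{label} of a leaf $t$ is
\[
\beta_{\nu,t}=\big(f_{\mathsf v_1}(\mathsf v_2),\,f_{\mathsf v_2}(\mathsf v_3),\dots,f_{\mathsf v_{h-1}}(\mathsf v_h)\big)\in\mathbb F_q^{h-1},
\]
where $\mathsf v_j$ is the node at depth $ja$ on the path of $t$.
\end{itemize}

The coordinates of $\R^m$ are a special index $0$ and the tuples $(\nu,t,\beta,\pi)\in[q]\times[T]\times\mathbb F_q^{h-1}\times\{\pm1\}^L$. Each coloring selects two sets of coordinates,
\[
F(\omega)=\{(\nu,t,\beta_{\nu,t},\pi_{\nu,t})\}_{\nu,t},
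\qquad
G(\omega)=\{(\nu,t,\beta_{\nu,t},-\pi_{\nu,t})\}_{\nu,t}.
\]
They will carry the primal solution and the dual certificate, respectively. Our monotone norm is
\begin{equation}\label{eq:norm}
\|x\|=\max\Big\{\|x\|_\infty,\ \max_\omega\|x_{G(\omega)}\|_1\Big\}.
\end{equation}

\subsection{The Adversary}\label{sec:adversary}

Let $\kappa=1+\eps$, $g=4\kappa q^7$ and $J=\lceil gq^4/2\rceil$. The adversary draws a uniformly random coloring $\omega$, and examines the leaves from left to right, each at most once. Besides the state $(X,Y,\xi,\zeta)$, it keeps a growing subspace $W$ to which all new vectors will be orthogonal.

\paragraph{Slots.} A node is \emph{closed} at leaf $t$ if all leaves in its subtree precede $t$. While examining $t$, the adversary looks only at the signs of closed nodes. These determine the labels of the leaves $1,\dots,t$. Every node on the path of an earlier leaf is closed or lies on the path of $t$. Hence the closed signs, together with $\pi_{\nu,t}$, also determine all earlier patterns in lane $\nu$.

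A \emph{slot} is a pair $s=(\nu,\pi)\in[q]\times\{\pm1\}^L$, so there are $q^2$ slots. At leaf $t$ we associate to it
\begin{itemize}
\item the coordinate $i_s=(\nu,t,\beta_{\nu,t},\pi)$;
\item the set $F_s$ of elements that $F(\omega)$ would have in lane $\nu$ at leaves before $t$, if $\pi_{\nu,t}$ were $\pi$;
\item the set $G_s$ of elements that $G(\omega)$ would have in lane $\nu$ at leaves before $t$, if $\pi_{\nu,t}$ were $-\pi$.
\end{itemize}
All three depend only on closed signs.

\paragraph{Usable leaves.} Let $P$ be the orthogonal projector onto $W$, and let $\delta=m^{-10}$. For a set $I$ of coordinates and $i\notin I$, define
\[
N_I=\delta\,\mathbf I+\sum_{j\in I}Pe_je_j^\top P,
\qquad
\lambda(i\mid I)=e_i^\top PN_I^{-1}Pe_i .
\]
The leaf $t$ is \emph{usable} if, when it is examined, $\lambda(i_s\mid F_s)\le1$ and $\lambda(i_s\mid G_s)\le1$ for every slot $s$.

The adversary is given in Algorithm~\ref{alg:adv}. During a query $(R,z)$ we write $Z=X+R^{-1}Y$. The \emph{residual} of a vector is its component $R$-orthogonal to the current $Z$. All ties are broken by fixed rules.

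\begin{algorithm}[ht]
\caption{\textsc{Adversary}}\label{alg:adv}
\textbf{Initialization.} Draw $\omega$ and independent uniform signs $\theta_1,\dots,\theta_T$. Set $X=Y=\{0\}$, $W=\R e_0$, $\xi=x_0=ge_0$ and $\zeta=e_0$.

\textbf{On query $(R,z)$:}
\begin{enumerate}
\item Let $\xi_0,\zeta_0,d$ be the residuals of $\xi$, $R^{-1}\zeta$ and $z-x_0$. Set $U=U_0=\operatorname{span}(\xi_0,\zeta_0,d)$, and add $U+RU$ to $W$.
\item Repeat $J$ times:
\begin{enumerate}
\item Advance to the next usable leaf $t$, and abort if there is none. Take the biorthogonal vectors $\phi_s,\psi_s\perp W$ of Lemma~\ref{lem:fresh}, and then add them all to $W$.
\item Let $\bar\phi_s,\bar\psi_s$ be the residuals of $\phi_s$ and $R^{-1}\psi_s$. Apply Lemma~\ref{lem:split} to them in the inner product $\ip\cdot\cdot_R$, obtaining a set $H_t$ of $q^2/2$ slots and vectors $p_t,p_t'$.
\item Add $\phi_s-\phi_{s'}$ to $X$ for all $s,s'\in H_t$. Add $\psi_s-\psi_{s'}$ to $Y$ for all $s,s'\notin H_t$.
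\item For the first $s\in H_t$ and the first $s'\notin H_t$, set $\xi\leftarrow\xi+\theta_t\phi_s$ and $\zeta\leftarrow\zeta+\theta_t\psi_{s'}$.
\item Add $p_t,p_t'$ to $U$, and add $U+RU$ to $W$.
\end{enumerate}
\item Write $d=u+v$ with $u,v\in U$ as in Lemma~\ref{lem:answer}. Add $u$ to $X$ and $Rv$ to $Y$.
\item Return the answer of the solve $(R,z)$ on $x_0+X$.
\end{enumerate}
\end{algorithm}

\paragraph{Correctness.} By construction, $W$ always contains $X$, $Y$, $\xi$, $\zeta$ and $e_0$. Lemma~\ref{lem:answer} shows that the steps are well defined and that the state remains valid. After step~3 we have $d\in Z$, and therefore $z-x_0\in Z$. By Lemma~\ref{lem:consistent}, every answer given during the run is correct for both of the final instances $S_0$ and $S_1$.

\subsection{The Minimization Algorithm}

By scaling we may take $M=1$. We assume that, for some $k\ge1$ and $\rho>0$,
\begin{equation}\label{eq:position}
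K\cup K^\circ\subseteq\rho\,(\mathbb B_2+\sqrt k\,\mathbb B_1).
\end{equation}
Lemma~\ref{lem:position} arranges this by a change of variables $x\mapsto Dx$. A Euclidean projection in the new variables is a solve with $R=D^\top D$.

Let $\gamma$ be a standard Gaussian vector. Let $\gamma'$ be an independent vector whose coordinates are independent with density $e^{-|u|}/2$. Set $\sigma=\sqrt{\eps/6}$, and let $\mu$ be the law of $\sigma(\gamma+\gamma')$. This measure is log-concave, being a convolution of log-concave measures.

\begin{algorithm}[ht]
\caption{\textsc{Norm-Minimization}}\label{alg:min}
Set $K_0=K$, $K_0'=K^\circ$ and $C_0=\R^m$. For $t=1,2,\dots$:
\begin{enumerate}
\item Let $z_t$ be the centroid of $\mu$ restricted to $C_{t-1}$. Let $x_t$ be the Euclidean projection of $z_t$ onto $S$, and let $y_t=x_t-z_t$.
\item Set $K_t=\{x\in K_{t-1}:\ip{y_t}{x-x_t}=0\}$ and $K_t'=\{y\in K'_{t-1}:\ip y{x_t}\ge1+\eps\}$.
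\item If $K_t=\emptyset$, report $\OPT>1$ and stop. If $K_t'=\emptyset$, return a point of least norm in $\operatorname{conv}(x_1,\dots,x_t)$.
\item Let $u_t$ be the unit vector pointing from $z_t$ to the nearest point of the Minkowski difference $K_t-K_t'$. Set $C_t=\{w\in C_{t-1}:\ip{u_t}{w-z_t}\ge0\}$.
\end{enumerate}
\end{algorithm}

\paragraph{Correctness.} Each $y_t$ is orthogonal to the direction space of $S$, so $S\cap K\subseteq K_t$. Thus $K_t=\emptyset$ certifies that $\OPT>1$. If $K_t'=\emptyset$, the minimax theorem gives
\[
\min_{x\in\operatorname{conv}(x_1,\dots,x_t)}\|x\|=\max_{y\in K^\circ}\min_{j\le t}\ip y{x_j}<1+\eps .
\]
Inequality~\eqref{eq:deep} below shows that $z_t\notin K_t-K_t'$, so step~4 is well defined.

\section{The Analyses}\label{sec:analysis}

\subsection{Preliminaries on the Norm}

The sets $F(\omega)$ and $G(\omega')$ have $qT$ elements each. The next lemma shows that they are nearly disjoint for every pair of colorings.

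\begin{lemma}\label{lem:intersect}
For all colorings $\omega,\omega'$, we have $|F(\omega)\cap G(\omega')|\le q^5$.
\end{lemma}
\begin{proof}
Fix a lane. Call a leaf \emph{shared} if $F(\omega)$ and $G(\omega')$ have the same element at that leaf. The two colorings give a shared leaf the same label, and they disagree at every node of its path. Let $n_j$ be the number of nodes at depth $ja$ whose subtree contains a shared leaf. Then $n_1\le q$, and $n_h$ is the number of shared leaves.

Let $j<h$. Among the nodes counted by $n_j$, let $\mathsf u$ be the leftmost and let $\mathsf v$ be any other. Where their paths separate, the path of $\mathsf u$ enters a left sibling of a node on the path of $\mathsf v$. The colorings disagree at this sibling, so they give $\mathsf v$ different histories. The two polynomials $f_{\mathsf v}$ are then distinct, and agree at no more than $BL-1$ points. Since labels must match, at most $BL-1$ descendants of $\mathsf v$ are counted by $n_{j+1}$. The node $\mathsf u$ contributes at most $q$. Hence
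\[
n_{j+1}\le q+(BL-1)\,n_j ,
\]
and by induction $n_h\le q(BL)^{h-1}$. Now $B^h=2^{h^2}\le q$ and $L^h\le a^{2h}\le2^{2ah}=q^2$. So each of the $q$ lanes has at most $q^4$ shared leaves.
\end{proof}

By~\eqref{eq:norm}, both $\|\cdot\|$ and $\|\cdot\|_*$ are at most $\|\cdot\|_1$. Splitting a vector into two parts and using Lemma~\ref{lem:intersect}, we obtain for every coloring $\omega$ that
\begin{equation}\label{eq:normbounds}
\|x\|\le q^5\|x\|_\infty+\|x-x_{F(\omega)}\|_1,
\qquad
\|y\|_*\le\|y\|_\infty+\|y-y_{G(\omega)}\|_1 .
\end{equation}

\subsection{Preliminaries on Biorthogonal Systems}

At a usable leaf, the coordinate vectors can be made orthogonal to $W$ by modifying them almost entirely on earlier leaves.

\begin{lemma}\label{lem:fresh}
At a usable leaf there are biorthogonal families $(\phi_s)$ and $(\psi_s)$ in $W^\perp$, indexed by the slots and determined by $W$ and the closed signs, with the following properties. Every vector has Euclidean norm at most $2$. The part of $\phi_s$ outside $F_s\cup\{i_s\}$ and the part of $\psi_s$ outside $G_s\cup\{i_s\}$ have Euclidean norm at most $m^{-2}$.
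\end{lemma}
\begin{proof}
Suppose that $\lambda(i\mid I)\le1$, and let $w=N_I^{-1}Pe_i$. Since $N_I$ preserves $W$, we have $w\in W$. Therefore
\[
P(w_I+\delta w)=N_Iw=Pe_i,
\qquad
\|w_I\|_2^2+\delta\|w\|_2^2=w^\top N_Iw=\lambda(i\mid I)\le1 .
\]
So the vector $(e_i-w_I)-\delta w$ is orthogonal to $W$. Its \emph{main part} $e_i-w_I$ has norm at most $\sqrt2$, and the remainder has norm at most $\sqrt\delta=m^{-5}$. Call this vector $\phi_s$ when $(i,I)=(i_s,F_s)$, and $\tilde\psi_s$ when $(i,I)=(i_s,G_s)$.

The sets $\bigcup_sF_s$ and $\bigcup_sG_s$ are disjoint. Indeed, an earlier leaf is closed, and the last entry of the pattern equals its sign for elements of the first set and the opposite sign for elements of the second. Neither set contains a coordinate of the current leaf. Hence the main parts are exactly biorthogonal.

It follows that the matrix $\Gamma_{ss'}=\ip{\phi_s}{\tilde\psi_{s'}}$ is within $3m^{-5}$ of the identity in each entry. Its order is $q^2\le m$, so $\|\Gamma^{-1}-\mathbf I\|_{2\to2}\le6m^{-4}$. Set $\psi_s=\sum_{s'}(\Gamma^{-1})_{s's}\tilde\psi_{s'}$. These vectors lie in $W^\perp$ and are biorthogonal to $(\phi_s)$, and $\|\psi_s-\tilde\psi_s\|_2\le12qm^{-4}$. Since $12qm^{-4}+m^{-5}\le m^{-2}$, the lemma follows.
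\end{proof}

The next lemma separates the slots into those of high and low resistance, for an arbitrary inner product.

\begin{lemma}\label{lem:split}
Let $n$ be even, and let $(\phi_s)_{s\in[n]}$ and $(\psi_s)_{s\in[n]}$ be biorthogonal in a Euclidean space with norm $|\cdot|$. There is a set $H$ of $n/2$ indices such that the shortest vector $p$ in the affine hull of $\{\phi_s\}_{s\in H}$ and the shortest vector $p'$ in the affine hull of $\{\psi_s\}_{s\notin H}$ satisfy $|p|\,|p'|\ge4/n^2$.
\end{lemma}
\begin{proof}
The $\phi_s$ are linearly independent. Choose $H$ to maximize the volume of the parallelepiped spanned by $\{\phi_s\}_{s\in H}$. For $i\in H$, let $E_i$ be the span of $\{\phi_s\}_{s\in H\setminus\{i\}}$, and let $\alpha=\min_{i\in H}\operatorname{dist}(\phi_i,E_i)>0$. Some coefficient of the affine combination $p$ is at least $2/n$, so $|p|\ge2\alpha/n$.

Likewise, $\ip{\phi_j}{p'}\ge2/n$ for some $j\notin H$. Let $i$ attain the minimum defining $\alpha$. Exchanging $i$ for $j$ does not increase the volume, so $\operatorname{dist}(\phi_j,E_i)\le\alpha$. Since $p'$ is orthogonal to $E_i$, we get $2/n\le\alpha|p'|$. Multiplying the two bounds gives the claim.
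\end{proof}

\subsection{Lower Bound Proof}

We first show that $J$ usable leaves suffice to answer one query exactly.

\begin{lemma}\label{lem:answer}
Suppose that Algorithm~\ref{alg:adv} starts a query in a valid state and does not abort. Then step~2 is well defined and preserves validity. Moreover, there are $u,v\in U$ with $d=u+v$ for which step~3 preserves validity.
\end{lemma}
\begin{proof}
Validity says that $X\perp_RR^{-1}Y$, $\xi\perp_RR^{-1}Y$ and $R^{-1}\zeta\perp_RX$. So in step~1 we have $\xi_0\in\xi+X$ and $\zeta_0\in R^{-1}(\zeta+Y)$, and consequently $\ip{\xi_0}{\zeta_0}_R=g$.

We claim that each pass through step~2 preserves validity and the relation $U\perp_RZ$. The new vectors $\phi_s,\psi_s$ are orthogonal to $X$, $Y$, $\xi$, $\zeta$, $U$ and $RU$, since all of these lay in $W$. Also $\phi_s\perp\psi_{s'}$ whenever $s\ne s'$. Hence steps 2(c) and 2(d) preserve~\eqref{eq:valid}.

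As in step~1, $\bar\phi_s\in\phi_s+X$ and $\bar\psi_s\in R^{-1}(\psi_s+Y)$. So the residuals are biorthogonal for $\ip\cdot\cdot_R$, as step 2(b) requires, and they are $R$-orthogonal to both $Z$ and $U$. Step 2(c) enlarges $Z$ by the differences $\bar\phi_s-\bar\phi_{s'}$ for $s,s'\in H_t$ and $\bar\psi_s-\bar\psi_{s'}$ for $s,s'\notin H_t$. The vector $p_t$ is $R$-orthogonal to the former by minimality, and to the latter by biorthogonality. The symmetric statement holds for $p_t'$. This proves the claim. It also shows that $p_t$ and $p'_t$ are $R$-orthogonal to each other and to the previous $U$.

Let $p=\sum_t\theta_tp_t$ and $p'=\sum_t\theta_tp_t'$, where the sums run over the $J$ leaves used for this query. After step~2,
\begin{equation}\label{eq:cong}
\xi\in\xi_0+p+X,\qquad R^{-1}\zeta\in\zeta_0+p'+R^{-1}Y .
\end{equation}
The vectors $p,p'$ are $R$-orthogonal to each other and to $U_0$. By Cauchy--Schwarz and Lemma~\ref{lem:split},
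\[
\|p\|_R\|p'\|_R\ge\sum_t\|p_t\|_R\|p_t'\|_R\ge4J/q^4\ge2g .
\]
As $w$ runs over the $R$-unit circle of $\operatorname{span}(p,p')$, the product $\ip wp_R\ip w{p'}_R$ takes every value of magnitude at most $\|p\|_R\|p'\|_R/2$. Choose $w$ for which it equals $-g$, and set
\[
\xi_1=\xi_0+\ip wp_R\,w,\qquad \zeta_1=\zeta_0+\ip w{p'}_R\,w,\qquad U_1=U_0+\R w\subseteq U .
\]
Then $\ip{\xi_1}{\zeta_1}_R=g-g=0$. By~\eqref{eq:cong} and $U\perp_RZ$, every $f\in U_1$ satisfies
\[
\ip{Rf}{\xi}=\ip f{\xi_1}_R,\qquad \ip f\zeta=\ip f{\zeta_1}_R .
\]
Let $u$ be the $R$-orthogonal projection of $d$ onto $\R\xi_1$, and let $v=d-u$. Both lie in $U_1$, so $\ip u\zeta=0$, $\ip{Rv}\xi=0$ and $\ip u{Rv}=0$. Finally, $U\perp_RZ$ gives $u\perp Y$ and $Rv\perp X$. These are exactly the conditions under which step~3 preserves~\eqref{eq:valid}.
\end{proof}

For the rest of this subsection, fix a deterministic algorithm and run it against the adversary for at most $Q$ queries, where $1\le Q\le T/(\kappa q^{16})$. Since $J\le3\kappa q^{11}$, the adversary uses at most $JQ\le3T/q^5$ leaves. At all times,
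\begin{equation}\label{eq:dim}
\dim W\le1+Q\,(6+4J+2q^2J)\le3q^2JQ\le9T/q^3 .
\end{equation}

Let $\mathcal H_t$ consist of the signs that are closed at $t$, together with $\theta_1,\dots,\theta_{t-1}$. By induction on $t$, it determines whether leaf $t$ is examined, the subspace $W$ at that moment, whether $t$ is usable, the vectors $\phi_s,\psi_s$ at $t$, and the set $H_t$. No node on the path of $t$ is closed. Therefore
\begin{equation}\label{eq:indep}
\text{given $\mathcal H_t$, the patterns $\pi_{1,t},\dots,\pi_{q,t}$ are independent and uniform.}
\end{equation}

\begin{lemma}\label{lem:abort}
The adversary aborts with probability $O((\log m)/q)$.
\end{lemma}
\begin{proof}
A \emph{track} is the sequence $i_1,\dots,i_T$ of the elements of $F(\omega)$, or of $G(\omega)$, in a single lane, ordered by leaf. There are $2q$ tracks. Call an examined leaf $t$ \emph{heavy} for a track if $\lambda(i_t\mid\{i_1,\dots,i_{t-1}\})>1$ when $t$ is examined.

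Fix a track, let $I=\{i_1,\dots,i_{t-1}\}$, and consider the potential
\[
\det(N_I/\delta)=\det\big(\mathbf I+\delta^{-1}P_{I,I}\big),
\]
where $P_{I,I}$ is a principal submatrix of $P$. It starts at $1$. The second expression shows that it does not decrease when $W$ grows, and that it is at most $(1+1/\delta)^{\dim W}$. The first shows that adding $i_t$ to $I$ multiplies it by $1+\lambda(i_t\mid I)$. Hence it at least doubles at every heavy leaf. By~\eqref{eq:dim}, each track has $O(T(\log m)/q^3)$ heavy leaves.

If an examined leaf $t$ is not usable, then some slot $s=(\nu,\pi)$ determined by $\mathcal H_t$ has $\lambda(i_s\mid F_s)>1$ or $\lambda(i_s\mid G_s)>1$. In the first case $t$ is heavy for a track whenever $\pi_{\nu,t}=\pi$, and in the second case whenever $\pi_{\nu,t}=-\pi$. By~\eqref{eq:indep}, either event has conditional probability $1/q$. So the expected number of unusable leaves is at most
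\[
q\cdot2q\cdot O\big(T(\log m)/q^3\big)=O\big(T(\log m)/q\big).
\]
An abort requires at least $T-JQ\ge T/2$ unusable leaves, and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:gap}
With positive probability, the adversary does not abort and its final instances satisfy $\OPT(S_1)\le2q^6$ and $\OPT(S_0)\ge2\kappa q^6$.
\end{lemma}
\begin{proof}
At a used leaf $t$, let $\phi^{(t)}=\phi_s$ for the first slot of the form $s=(\nu,\pi_{\nu,t})$ in $H_t$. Let $\psi^{(t)}=\psi_s$ for the first slot of the form $s=(\nu,-\pi_{\nu,t})$ outside $H_t$. If the leaf is not used, or the required slot does not exist, set the vector to $0$.

Suppose that $H_t$ has $r_\nu$ slots in lane $\nu$, so that $\sum_\nu r_\nu=q^2/2$. By~\eqref{eq:indep}, the slot required for $\phi^{(t)}$ is missing with conditional probability $\prod_\nu(1-r_\nu/q)\le e^{-q/2}$. The same holds for $\psi^{(t)}$. So all required slots exist, except with probability $2Te^{-q/2}$.

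Define
\[
x=-\sum_t\theta_t\phi^{(t)},\qquad y=\sum_t\theta_t\psi^{(t)} .
\]
Condition on $\omega$. Then $\phi^{(t)}$ is a function of $\theta_1,\dots,\theta_{t-1}$. These vectors have norm at most $2$, and they are pairwise orthogonal because each is added to $W$. Bessel's inequality gives $\sum_t(\phi^{(t)}_i)^2\le4$ for every coordinate $i$. For real $\alpha$, the products
\[
\prod_{t'\le t}\exp\Big(\alpha\theta_{t'}\phi_i^{(t')}-\tfrac12\alpha^2(\phi_i^{(t')})^2\Big)
\]
form a supermartingale in $t$. Hence $\mathbb E\,e^{\alpha x_i}\le e^{2\alpha^2}$, and $\Pr[|x_i|>q]\le2e^{-q^2/8}$. The same holds for $y$.

The total probability of an abort, of a missing slot, or of a coordinate of $x$ or $y$ exceeding $q$ in magnitude is at most
\[
O((\log m)/q)+2Te^{-q/2}+4me^{-q^2/8}.
\]
This is less than $1$, because $\log m=O(\log^{3/2}q)$ and $q$ is large. Fix an outcome in which none of these events occurs.

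The slot chosen for $\phi^{(t)}$ has $F_s\cup\{i_s\}\subseteq F(\omega)$, and the slot chosen for $\psi^{(t)}$ has $G_s\cup\{i_s\}\subseteq G(\omega)$. By Lemma~\ref{lem:fresh}, both $\|x-x_{F(\omega)}\|_1$ and $\|y-y_{G(\omega)}\|_1$ are at most $T\sqrt m\cdot m^{-2}\le1$. Now~\eqref{eq:normbounds} gives
\[
\|x\|\le q^6+1\le2q^6,\qquad \|e_0+y\|_*\le q+2\le2q .
\]
By step 2(c), the vectors $\phi_s$ with $s\in H_t$ are congruent modulo $X$, and the vectors $\psi_s$ with $s\notin H_t$ are congruent modulo $Y$. Therefore $x\in x_0-\xi+X$ and $e_0+y\in\zeta+Y$. Since $e_0\in W$ throughout, $y\perp e_0$ and $\ip{e_0+y}{x_0}=g$. Lemma~\ref{lem:consistent} yields $\OPT(S_1)\le2q^6$ and $\OPT(S_0)\ge g/(2q)=2\kappa q^6$.
\end{proof}

By scaling, we may assume that the target is $M=2q^6$. The algorithm receives the same answers on the two instances of Lemma~\ref{lem:gap}, so it cannot distinguish them with $Q$ solves. At least one solve is always necessary, and $m\le q^2T^2$. We conclude that, for the norm~\eqref{eq:norm}, the worst-case number of solves is at least
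\begin{equation}\label{eq:final}
\frac{T}{\kappa q^{16}}\ \ge\ \frac{\sqrt m}{(1+\eps)\,q^{17}} .
\end{equation}

\subsection{Convergence Proof for Norm Minimization}

\begin{lemma}\label{lem:position}
A linear change of variables achieves~\eqref{eq:position} with $\rho^2=\sqrt{m/k}$ in the following cases: for every norm when $k=1$, and for norms of max type or min type when $k\ge1$ is arbitrary. In the latter case the change of variables is diagonal.
\end{lemma}
\begin{proof}
Write $\mathcal B=\mathbb B_2+\sqrt k\,\mathbb B_1$. It suffices to achieve $K\subseteq\mathcal B$ and $K^\circ\subseteq\sqrt{m/k}\,\mathcal B$, since a dilation then equalizes the two factors. For $k=1$ this follows from John's theorem, which provides coordinates in which $m^{-1/2}\mathbb B_2\subseteq K\subseteq\mathbb B_2$.

Now let $\|x\|^2=\max_{r\in\mathcal R}\ip r{x^2}$, and let $r^*$ maximize $\sum_i\log r_i$ over $\mathcal R$. First-order optimality gives $\sum_ir_i/r_i^*\le m$ for all $r\in\mathcal R$. With $D=\operatorname{diag}(\sqrt{r^*})$, we obtain
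\[
\|Dx\|_2\le\|x\|\le\sqrt m\,\|Dx\|_\infty .
\]
In the new variables, $K\subseteq\mathbb B_2$ and $K^\circ\subseteq\sqrt m\,\mathbb B_1\subseteq\sqrt{m/k}\,\mathcal B$. Finally, the dual of a min type norm is of max type, because the convex conjugate of $\frac12\inf_{c\in\mathcal R}\ip{1/c}{x^2}$ is $\frac12\max_{c\in\mathcal R}\ip c{y^2}$. Since~\eqref{eq:position} is symmetric in $K$ and $K^\circ$, this case follows as well.
\end{proof}

We need one estimate on the measure $\mu$. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:measure}
Let $u_1,\dots,u_\tau$ be Euclidean unit vectors, and let $\Sigma=\{w:|\ip{u_t}w|\le2\sqrt\eps\text{ for all }t\le\tau\}$. For every $w^*\in2\rho(\mathbb B_2+\sqrt k\,\mathbb B_1)$,
\[
\mu(w^*+\Sigma)\ge\exp\left(-\tau/4-k-18\rho^2/\eps\right).
\]
\end{lemma}

\begin{lemma}\label{lem:converge}
Under~\eqref{eq:position}, Algorithm~\ref{alg:min} makes at most $1+5k+90\rho^2/\eps$ solves.
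\end{lemma}
\begin{proof}
For $x\in K_t$ and $y\in K_t'$ we have $x-y-z_t=(x-x_t)+(y_t-y)$. Hence
\begin{equation}\label{eq:deep}
\|x-y-z_t\|_2^2\ge4\ip{x-x_t}{y_t-y}=4\ip y{x_t-x}\ge4\eps .
\end{equation}
Suppose that $\tau$ iterations finish without stopping, and take $w^*\in K_\tau-K_\tau'$. The sets $K_t-K_t'$ are compact, convex and decreasing. So~\eqref{eq:deep} gives $\ip{u_t}{w^*-z_t}\ge2\sqrt\eps$ for all $t\le\tau$, and therefore $w^*+\Sigma\subseteq C_\tau$.

Every halfspace containing the centroid of a log-concave distribution has probability at least $1/e$~\cite{LV}. Thus $\mu(C_\tau)\le(1-1/e)^\tau\le e^{-0.45\tau}$. Comparing with Lemma~\ref{lem:measure}, we get $\tau/5\le k+18\rho^2/\eps$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:position} and~\ref{lem:converge}, with $k=1$ for part 1 and $k=\lceil m^{1/3}/\eps^{2/3}\rceil$ for part 2.

\section{From Special Dimensions to All Dimensions}

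We now deduce Theorem~\ref{thm:lower} from~\eqref{eq:final}. A lower bound in dimension $m'$ carries over to any dimension $m\ge m'$. Keep the formula~\eqref{eq:norm}, and use instances that vanish on the extra coordinates. By completing the square, a solve in $\R^m$ on such an instance is a solve in $\R^{m'}$. Bounded values of $m$ are covered by adjusting the constants.

For the first statement, take $a=h$, so that $q=2^{h^2}$ and the construction has dimension $m_h=1+2^{h^2(2h+1)}$. Choose the largest $h$ with $m_h\le m$. Both $\log q$ and $\log(m/m_h)$ are $O(h^2)=O(\log^{2/3}m)$, so~\eqref{eq:final} gives the stated bound.

For the second statement, fix $h\ge2$ with $17/(2h+1)\le\eta$, and let $a$ grow. Then $q^{17}\le m^\eta$, and consecutive values of $a$ give dimensions within a constant factor of each other. So~\eqref{eq:final} gives $\Omega(m^{1/2-\eta}/(1+\eps))$.

It remains to evaluate this norm. The maximum of $\|x_{G(\omega)}\|_1$ over colorings is a sum of independent maxima, one for each lane. Within a lane, the contribution of the leaves below a node $\mathsf v$ depends only on the history of $\mathsf v$, the signs on its path, and the signs strictly below it. For every $\mathsf v$ and every choice of the first two, we compute the best contribution over the third. At a leaf this is a single entry of $|x|$. At an internal node it is the maximum, over the $2^B$ sign assignments to the children, of the sum of their values. The table has at most $2T\cdot2^{BL}=2Tq^B$ entries. Since $B=2^h$ is a constant, the computation takes polynomial time. This completes the proof of Theorem~\ref{thm:lower}.

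\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:measure}}
\begin{proof}
We first bound $\mu(\Sigma)$. A standard normal variable $\gamma_1$ satisfies
\[
\Pr[|\gamma_1|\le r]\ge e^{-2/r^2}\qquad\text{for all } r>0 .
\]
For $r\ge\sqrt2$ this follows from Chebyshev's inequality. For $r=\sqrt2/v$ with $v\ge1$, concavity in $r$ shows that the probability is at least $1/(2v)\ge e^{-v^2}$.

Each $\gamma'_i$ is distributed as a centered Gaussian whose variance is exponential with mean $2$. Conditionally on these variances, $\sigma(\gamma+\gamma')$ is a centered Gaussian vector. Its variance $s_t^2$ in direction $u_t$ satisfies $\mathbb E s_t^2=3\sigma^2=\eps/2$. \v Sid\'ak's inequality~\cite{Sid} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with Jensen's inequality, it gives
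\[
\mu(\Sigma)\ge\mathbb E\exp\Big(-\sum_{t\le\tau}\frac{s_t^2}{2\eps}\Big)\ge e^{-\tau/4}.
\]

Next write $w^*=\sigma(w_2+w_1)$, with $\|w_2\|_2\le2\rho/\sigma$ and $\|w_1\|_1\le2\rho\sqrt k/\sigma$. Translating $\gamma$ by $w_2$ and $\gamma'$ by $w_1$, and comparing densities, we obtain
\[
\mu(w^*+\Sigma)\ge e^{-\|w_2\|_2^2/2-\|w_1\|_1}\ \mathbb E\Big[e^{-\ip\gamma{w_2}}\,\mathbf 1_{\sigma(\gamma+\gamma')\in\Sigma}\Big].
\]
By the symmetry $(\gamma,\gamma')\mapsto(-\gamma,-\gamma')$, the exponential inside the expectation may be replaced by $\cosh\ip\gamma{w_2}\ge1$. So the expectation is at least $\mu(\Sigma)$. Finally,
\[
\frac{\|w_2\|_2^2}2+\|w_1\|_1\le\frac{2\rho^2}{\sigma^2}+\frac{2\rho\sqrt k}\sigma\le k+\frac{3\rho^2}{\sigma^2}=k+\frac{18\rho^2}\eps .\qedhere
\]
\end{proof}

\end{document}
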